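# SHARP LIMITS OF EXPLICIT VISCOSITY RULES FOR LIPSCHITZIAN DEMIMETRIC AND QUASI-PSEUDOCONTRACTIVE MAPPINGS IN REAL HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explicit viscosity rule predicts a point $z_n$ from $x_n$ and then sets $x_{n+1}=\gamma_ng(x_n)+(1-\gamma_n)Tz_n$. We allow the predictor any finite number of stages, with real coefficients independent of $n$ and $T$, and work in a real Hilbert space of dimension at least two. Let $L>1$ and $k\le1$. We prove that some rule of this form converges strongly for every $L$-Lipschitzian $k$-demimetric mapping $T$ with $I-T$ demiclosed at zero if and only if $k(L-1)<1$ or $k(L^2-1)<4$. For quasi-pseudocontractive mappings ($k=1$) the condition is $L<\sqrt5$. We also determine the best residual that an explicit scheme with prescribed coefficients can guarantee at its last iterate on these classes. Its infimum is positive, however many steps are taken. Applications concern countable families of mappings and Lipschitz equations under the Minty condition.

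**MSC 2020.** 47H09, 47H10, 47J25, 65J15.

**Key words.** Explicit midpoint rule; viscosity method; demimetric mappings; quasi-pseudocontractive mappings; last iterate; lower bound.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space with $\dim H\ge2$, and $F(T)$ is the fixed point set of $T:H\to H$. For $\lambda>0$ we write $T_\lambda=(1-\lambda)I+\lambda T$. The mapping $I-T$ is *demiclosed at zero* if $u_j\rightharpoonup u$ and $u_j-Tu_j\to0$ imply $u\in F(T)$. We call $\{\gamma_n\}\subset(0,1)$ *admissible* if $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

**Definition 1.1.** Let $k\le1$. A mapping $T:H\to H$ with $F(T)\ne\emptyset$ is *$k$-demimetric* if
$$\langle x-p,x-Tx\rangle\ge\frac{1-k}{2}\|x-Tx\|^2,\qquad x\in H,\ p\in F(T).\tag{1}$$
For $L>1$, $\mathcal D(k,L)$ denotes the class of $L$-Lipschitzian $k$-demimetric mappings.

The values $k=-1$ and $k=0$ give the directed and the quasi-nonexpansive mappings. The value $k=1$, which we include for convenience, gives the quasi-pseudocontractive mappings.

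Xu, Alghamdi and Shahzad [18] combined Moudafi's viscosity method [14] with the implicit midpoint rule for a nonexpansive mapping. To avoid solving an equation at every step, Marino, Scardamaglia and Zaccone [12] proposed the explicit rule
$$\begin{cases}\hat x_{n+1}=\beta_nx_n+(1-\beta_n)Tx_n,\\ x_{n+1}=\gamma_ng(x_n)+(1-\gamma_n)T\big(t_nx_n+(1-t_n)\hat x_{n+1}\big),\end{cases}$$
where $g$ is a contraction and $T$ is quasi-nonexpansive. Abass [1] extended it to countably many $k_i$-demimetric mappings $S_i$ and a directed operator $U$:
$$\begin{cases}\hat x_{n+1}=\beta_{n,0}x_n+\sum_{i\ge1}\beta_{n,i}\big((1-\nu_n)x_n+\nu_nS_ix_n\big),\\ z_n=t_nx_n+(1-t_n)\hat x_{n+1},\\ x_{n+1}=\gamma_ng(x_n)+(1-\gamma_n)Uz_n.\end{cases}\tag{2}$$

In both rules the mapping applied to the predicted point is quasi-nonexpansive. The wider classes enter [1] only after they have been converted into quasi-nonexpansive mappings. A $k$-demimetric mapping is relaxed with a parameter at most $1-k$. A Lipschitzian quasi-pseudocontraction is replaced by the Ishikawa-type operator of [5, 9], which averages the new value of the mapping with the old point. We ask how far additional predictor stages can make this conversion unnecessary.

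**Definition 1.2.** A *predictor* $P$ is a finite list of instructions
$$y_0=x,\qquad y_i=\sum_{j<i}(p_{ij}y_j+q_{ij}Ty_j),\qquad \sum_{j<i}(p_{ij}+q_{ij})=1\qquad(1\le i\le m),$$
with real coefficients independent of $T$ and $x$. Its output is $P_Tx=y_m$. It is *convex* if all its coefficients are nonnegative.

We study the rule
$$z_n=P_Tx_n,\qquad x_{n+1}=\gamma_ng(x_n)+(1-\gamma_n)T_\lambda z_n,\tag{3}$$
with the same predictor at every step. Theorem 3.4 gives the exact range of $\lambda$ for which some predictor makes (3) converge for all $T\in\mathcal D(k,L)$ with $I-T$ demiclosed at zero. For $\lambda=k=1$ the answer is $L<\sqrt5$. This exceeds the range $L<2$ in which the implicit midpoint equation $z=(x+Tz)/2$ is covered by the contraction principle.

Our second question is how small the residual at the output of a predictor can be. It concerns all the usual iterations with prescribed parameters. Indeed, the $n$th Mann, Ishikawa or inertial iterate is the output of a predictor, as is the $n$th Halpern iterate anchored at the starting point. For nonexpansive mappings, $n$ Halpern steps give a residual of at most $2/(n+1)$ times the initial distance to $F(T)$, and this is optimal [10, 15]. For $L>1$, Diakonikolas [7] and Bravo, Cominetti and Lee [4] obtained residual estimates for Halpern-type iterations of Lipschitzian mappings. These are related to Goebel's minimal displacement bound [8], and [4] optimizes the estimates over the Halpern parameters.

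Theorem 3.6 optimizes over all predictors. On $\mathcal D(k,L)$, the infimum of the worst-case ratio of the final residual to the initial distance is exactly
$$R(k,L)=\min\left\{\frac{L^2-1}{2L},\ \frac{2(L-1)}{2+(1-k)(L-1)}\right\}.\tag{4}$$
This equals $1-1/L$ for directed operators, $2(L-1)/(L+1)$ for quasi-nonexpansive mappings and $(L^2-1)/(2L)$ for quasi-pseudocontractions. To our knowledge, both the threshold and this constant are new.

Several ingredients are classical. The equation $z=(1-\theta)c+\theta Tz$ with $\theta<1/L$ is the standard tool for minimal displacement estimates [8]. Our change of variables is a variant of Minty's parametrization [13]. Rotation-invariant planar mappings were used against the Mann iteration by Chidume and Mutangadura [6]. The idea that an algorithm without branching can fail for topological reasons goes back to Smale [17].

## 2. PRELIMINARIES

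We fix $k\le1$, $L>1$ and $\lambda>0$, write $A=I-T$, and put
$$\mu=\frac{1-k}2,\qquad r_0=\frac1{L^2-1},\qquad a=\frac{1+\mu(L^2-1)}L,\qquad b=\frac{1+\lambda(L^2-1)}L,$$
$$\Lambda(k,L)=\mu+\frac{L}{L^2-1}\max\left\{a+1,\sqrt{a^2+3}\right\}.$$
Since $b-a=(\lambda-\mu)(L^2-1)/L$, we have $\lambda<\Lambda(k,L)$ if and only if
$$b<2a+1\qquad\text{or}\qquad b(b-2a)<3.\tag{5}$$
The first alternative is equivalent to $\lambda<2\mu+1/(L-1)$.

For any mapping $T$ and any $z,q\in H$, expanding the squares gives
$$L^2\|z-q\|^2-\|Tz-Tq\|^2=(L^2-1)\|(z+r_0Az)-(q+r_0Aq)\|^2-\frac{L^2}{L^2-1}\|Az-Aq\|^2.\tag{6}$$

A composition of (convex) predictors is a (convex) predictor. If $T$ is $L$-Lipschitzian, then $\|Ty_j-x\|\le L\|y_j-x\|+\|Ax\|$. Induction over the stages therefore gives a constant $C=C(P,L,\lambda)$ with
$$\|T_\lambda P_Tx-x\|\le C\|Ax\|.\tag{7}$$

**Lemma 2.1** ([16]). *Let $d_n\ge0$, $\delta_n\in(0,1)$ and $e_n\in\mathbb R$ satisfy $\sum\delta_n=\infty$ and $d_{n+1}\le(1-\delta_n)d_n+\delta_ne_n$. Suppose that $\limsup_je_{n_j}\le0$ along every subsequence with $\liminf_j(d_{n_j+1}-d_{n_j})\ge0$. Then $d_n\to0$.*

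The next two lemmas are known in substance. We prove them in the forms that we need.

**Lemma 2.2** (cf. [5, 9]). *Let $T\in\mathcal D(k,L)$, $\eta=1/(4L)$, $\kappa=\eta^2/10$ and $K=(1-\eta)I+\eta T\circ T_\eta$. Then*
$$\|Kx-p\|^2\le\|x-p\|^2-\kappa\|AKx\|^2,\qquad x\in H,\ p\in F(T).$$

*Proof.* Put $y=T_\eta x$. By (1) and the identity for the squared norm of a convex combination,
$$\begin{aligned}
\|Kx-p\|^2&=(1-\eta)\|x-p\|^2+\eta\|Ty-p\|^2-\eta(1-\eta)\|x-Ty\|^2,\\
\|Ty-p\|^2&\le\|y-p\|^2+\|Ay\|^2\le\|x-p\|^2+\eta^2\|Ax\|^2+\|Ay\|^2,\\
\|Ay\|^2&\le(1-\eta)\|x-Ty\|^2+\big(\eta^3L^2-\eta(1-\eta)\big)\|Ax\|^2.
\end{aligned}$$
Hence $\|Kx-p\|^2\le\|x-p\|^2-\eta^2(1-2\eta-\eta^2L^2)\|Ax\|^2$, where $1-2\eta-\eta^2L^2\ge7/16$. Also $\|Kx-x\|\le\frac54\eta\|Ax\|$ and $A$ is $(1+L)$-Lipschitzian, so $\|AKx\|\le2\|Ax\|$. □

**Lemma 2.3** (cf. [2, 11]). *Let $\Gamma\subset H$ be nonempty, closed and convex, and let $W_n:H\to H$ satisfy $\|W_nx-p\|\le\|x-p\|$ for $x\in H$ and $p\in\Gamma$. Suppose that whenever $n_j\to\infty$, $\{u_j\}$ is bounded, $p\in\Gamma$ and*
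$$\|u_j-p\|^2-\|W_{n_j}u_j-p\|^2\to0,\tag{8}$$
*we have $W_{n_j}u_j-u_j\to0$ and every weak cluster point of $\{u_j\}$ lies in $\Gamma$. Let $g$ be a contraction and let $\{\gamma_n\}$ be admissible. Then every sequence $x_{n+1}=\gamma_ng(x_n)+(1-\gamma_n)W_nx_n$ converges strongly to the unique $x^*\in\Gamma$ with*
$$\langle g(x^*)-x^*,p-x^*\rangle\le0,\qquad p\in\Gamma.\tag{9}$$

*Proof.* The point $x^*$ is the fixed point of the contraction $\operatorname{proj}_\Gamma\circ g$. Let $\rho<1$ be the constant of $g$, and put $\delta_n=(1-\rho)\gamma_n$, $v=g(x^*)-x^*$ and $d_n=\|x_n-x^*\|^2$. Then
$$\|x_{n+1}-x^*-\gamma_nv\|\le(1-\delta_n)\|x_n-x^*\|.$$
It follows that $\{x_n\}$ is bounded and that
$$d_{n+1}\le(1-\delta_n)d_n+2\gamma_n\langle v,x_{n+1}-x^*\rangle.$$
Moreover, $d_{n+1}\le\|W_nx_n-x^*\|^2+O(\gamma_n)$. Thus $\liminf_j(d_{n_j+1}-d_{n_j})\ge0$ implies (8) with $u_j=x_{n_j}$ and $p=x^*$. In that case $x_{n_j+1}-x_{n_j}\to0$, and (9) gives $\limsup_j\langle v,x_{n_j+1}-x^*\rangle\le0$. Now apply Lemma 2.1. □

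## 3. MAIN RESULT

For $M\ge1$ we measure the distance from a point $c$ to the approximate fixed points of $T$ by
$$\Delta(c)=\inf_{q\in H}\left\{\|c-q\|^2+M\|Aq\|^2\right\}.$$
We have $\|Ac\|\le(1+L)\|c-q\|+\|Aq\|$. The Cauchy–Schwarz inequality and the choice $q=p$ give
$$\frac{\|Ac\|^2}{(1+L)^2+1}\le\Delta(c)\le\|c-p\|^2,\qquad p\in F(T).\tag{10}$$

The first lemma is the main step on the positive side. It takes ergodic means, in the spirit of [3], of two successive Halpern runs.

**Lemma 3.1.** *For every $M\ge1$ and $\varepsilon\in(0,1)$ there is a convex predictor $Q$ such that, for all $T\in\mathcal D(k,L)$, $x\in H$ and $p\in F(T)$,*
$$\|Q_Tx-p\|^2+(1-\varepsilon)\big(3\Delta(Q_Tx)+\Delta(x)\big)\le\|x-p\|^2.\tag{11}$$
*In particular,*
$$4(1-\varepsilon)\Delta(Q_Tx)\le\|x-p\|^2.\tag{12}$$

*Proof.* Take $K$ and $\kappa$ from Lemma 2.2, and choose an integer $m$ with
$$\kappa m\ge2M,\qquad m\ge4+\frac2\varepsilon,\qquad\frac{m-1}{m+1}\ge1-\varepsilon^2.$$
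Define
$$y_0=x,\qquad y_{j+1}=K\left(\tfrac1mx+\left(1-\tfrac1m\right)y_j\right)\qquad(0\le j\le m^2).$$
Write $\operatorname{av}$ for the arithmetic mean over $1\le j\le m^2$, and put
$$y_*=y_{m^2+1},\qquad v=\operatorname{av}y_j,\qquad c=\frac{mv+y_*}{m+1},\qquad V=\operatorname{av}\big(\|y_j-v\|^2+M\|Ay_j\|^2\big).$$
For every $w\in H$ we have
$$\operatorname{av}\|y_j-w\|^2=\|v-w\|^2+\operatorname{av}\|y_j-v\|^2,\tag{13}$$
and consequently
$$\Delta(w)\le\|w-v\|^2+V.\tag{14}$$

Lemma 2.2 gives
$$\|y_{j+1}-p\|^2+\kappa\|Ay_{j+1}\|^2\le\frac1m\|x-p\|^2+\frac{m-1}m\|y_j-p\|^2-\frac{m-1}{m^2}\|y_j-x\|^2.$$
Summing over $0\le j\le m^2$, we obtain
$$\|y_*-p\|^2+m\operatorname{av}\|y_j-p\|^2+(m-1)\operatorname{av}\|y_j-x\|^2+\kappa m^2\operatorname{av}\|Ay_j\|^2\le(m+1)\|x-p\|^2.$$
Insert (13) with $w=p$ and with $w=x$, together with the identity
$$\|y_*-p\|^2+m\|v-p\|^2=(m+1)\big(\|c-p\|^2+m\|c-v\|^2\big).$$
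Dividing by $m+1$ and using the choice of $m$, we get
$$\|c-p\|^2+m\|c-v\|^2+(1-\varepsilon^2)\big(2V+\|v-x\|^2\big)\le\|x-p\|^2.\tag{15}$$

Repeat the construction with $c$ in place of $x$. Denote the results by $v'$, $c'$ and $V'$, and set $Q_Tx=c'$. This defines a convex predictor. Put
$$X=2V+2V'+\|v-x\|^2+\|v'-c\|^2,\qquad Y=\|c-v\|^2+\|c'-v'\|^2.$$
Adding the two instances of (15) gives
$$\|c'-p\|^2+(1-\varepsilon^2)X+mY\le\|x-p\|^2.\tag{16}$$

Now estimate $2\Delta(c')$ by (14) for the second run, and $\Delta(c')+\Delta(x)$ by (14) for the first run:
$$3\Delta(c')+\Delta(x)\le2V'+2\|c'-v'\|^2+2V+\|c'-v\|^2+\|x-v\|^2.$$
Since $c'-v=(v'-c)+(c'-v')+(c-v)$, we have
$$\|c'-v\|^2\le(1+\varepsilon)\|v'-c\|^2+2(1+1/\varepsilon)Y.$$
Hence $3\Delta(c')+\Delta(x)\le(1+\varepsilon)X+mY$. Together with (16) this proves (11). Inequality (12) follows from (10) and (11). □

Let $T\in\mathcal D(k,L)$, $0<r<1/(L-1)$ and $\theta=r/(1+r)$. Then $\theta L<1$, so $z\mapsto(1-\theta)c+\theta Tz$ has a unique fixed point, which we denote by $J_rc$. Equivalently, $z=J_rc$ solves $z+rAz=c$.

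**Lemma 3.2.** *Let $0<r<1/(L-1)$. The following hold for all $T\in\mathcal D(k,L)$, $c\in H$ and $p\in F(T)$, where $z=J_rc$.*

(i) $(r+\mu)\|Az\|\le\|c-p\|$.

(ii) *If $r=r_0$, then*
$$\|Az\|^2\le\left(\frac{L^2-1}L\right)^2\left(1+\frac1{M(L-1)^2}\right)\Delta(c).$$

(iii) *For each $\varepsilon>0$ there is a convex predictor $E$, independent of $T$, $c$ and $p$, such that $\|AE_Tc\|\le(1+\varepsilon)\|Az\|$ and*
$$\|T_\lambda E_Tc-p\|^2\le\|c-p\|^2+\big((\lambda+r)(\lambda-r-2\mu)+\varepsilon\big)\|Az\|^2.$$

*Proof.* (i) By (1), $\langle c-p,Az\rangle\ge(r+\mu)\|Az\|^2$.

(ii) The left side of (6) is nonnegative, so $\|Az-Aq\|\le\frac{L^2-1}L\|c-q-r_0Aq\|$ for every $q$. Hence
$$\|Az\|\le\frac{L^2-1}L\left(\|c-q\|+\frac{\|Aq\|}{L-1}\right).$$
Apply the Cauchy–Schwarz inequality and take the infimum over $q$.

(iii) Let $z_0=c$, $z_{i+1}=(1-\theta)c+\theta Tz_i$ and $E_Tc=z_m$. With $C_1=(1+L)r$ we have
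$$\max\{\|z_i-z\|,\|Az_i-Az\|\}\le C_1(\theta L)^i\|Az\|.\tag{17}$$
This gives the first assertion for large $m$.

For the second assertion we need an error term that does not involve $\|c-p\|$. From $c-z_{i+1}=\theta(c-z_i)+\theta Az_i$ we obtain
$$T_\lambda z_m=c-\sum_{i=0}^m\omega_iAz_i,\qquad\omega_i=\theta^{m-i}\ \ (i<m),\qquad\omega_m=\lambda.$$
Applying (1) at each $z_i$ gives
$$\|T_\lambda z_m-p\|^2-\|c-p\|^2\le\Big\|\sum_i\omega_iAz_i\Big\|^2-2\sum_i\omega_i\big(\mu\|Az_i\|^2+\langle Az_i,c-z_i\rangle\big).\tag{18}$$
By (17) and $c-z=rAz$,
$$\mu\|Az_i\|^2+\langle Az_i,c-z_i\rangle\ge\big(\mu+r-C_2(\theta L)^i\big)\|Az\|^2,$$
where $C_2=C_1(2\mu+1+r+C_1)$. Put $\Omega_m=\sum_i\omega_i$ and $\delta_m=\sum_i\omega_i(\theta L)^i$. The right side of (18) is then at most
$$\big((\Omega_m+C_1\delta_m)^2-2(\mu+r)\Omega_m+2C_2\delta_m\big)\|Az\|^2.$$
As $m\to\infty$ we have $\Omega_m\to\lambda+r$ and $\delta_m\le(m+\lambda)(\theta L)^m\to0$. The coefficient therefore tends to $(\lambda+r)(\lambda-r-2\mu)$. □

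We turn to the examples. Regard $\mathbb C$ as a real Hilbert space. Put $\alpha_0=\min\{1,1/a\}$, and choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\operatorname{Re}\zeta=a\alpha_0$. For $0<\alpha\le\alpha_0$ and $0\le s\le1$, define
$$h(t)=\min\{\alpha t,\ s+|1-t|\}\quad(t\ge0),\qquad N(c)=\zeta\,h(|c|)\frac c{|c|},\qquad N(0)=0.$$
The mapping $N$ is nonexpansive. Indeed, for $|u|=|u'|=1$ and $t,t'\ge0$,
$$\begin{aligned}|N(tu)-N(t'u')|^2&=(h(t)-h(t'))^2+h(t)h(t')|u-u'|^2\\&\le(t-t')^2+tt'|u-u'|^2=|tu-t'u'|^2.\end{aligned}\tag{19}$$
By the contraction principle, each $z\in\mathbb C$ equals $c-N(c)/L$ for exactly one $c$, and this $c$ depends continuously on $(\alpha,s,z)$. We may therefore define $T=T^{\alpha,s}$ by
$$z=c-\frac1LN(c),\qquad Tz=c-LN(c).$$
Then $T^{\alpha,s}z$ is continuous in $(\alpha,s,z)$, and
$$Az=\frac{L^2-1}LN(c),\qquad c=z+r_0Az,\qquad T_\lambda z=c-bN(c).\tag{20}$$

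For small $s$ the unit circle consists of almost fixed points. A predictor started near this circle must cross a region of large residual to approach the origin. We choose $s$ so that it stops in that region.

**Lemma 3.3.** (i) *If $s>0$, then $T^{\alpha,s}$ is $L$-Lipschitzian and $k$-demimetric, and its only fixed point is $0$.*

(ii) *For every predictor $P$ there are $\bar x\in(0,1)$ and $\alpha_1\in(0,\alpha_0)$ with the following property. For each $\alpha\in[\alpha_1,\alpha_0]$ there is $s\in(0,1]$ such that $T=T^{\alpha,s}$ and $z=P_T\bar x$ satisfy*
$$|Az|\ge\frac{L^2-1}L\cdot\frac\alpha{1+\alpha},\qquad|T_\lambda z|\ge G(\alpha):=\frac{|1-b\alpha\zeta|}{1+\alpha}.\tag{21}$$

*Proof.* (i) By (19) and (20), the right side of (6) is nonnegative, so $T$ is $L$-Lipschitzian. If $s>0$, then $N$ vanishes only at $0$, so $F(T)=\{0\}$. With $t=|c|$,
$$\langle z,Az\rangle-\mu|Az|^2=\frac{L^2-1}L\big(\langle c,N(c)\rangle-a|N(c)|^2\big)=\frac{L^2-1}L\,a\,h(t)\big(\alpha_0t-h(t)\big)\ge0.$$

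(ii) For $T=T^{\alpha,s}$ and $z=P_Tx$, put $\varphi(\alpha,s,x)=|z+r_0Az|$. The predictor has finitely many stages, so $\varphi$ is continuous.

If $s=0$, then $T1=1$. All stages started at $1$ then equal $1$, and so $\varphi(\alpha_0,0,1)=1>1/(1+\alpha_0)$. By continuity there are $\bar x\in(0,1)$ and $\alpha_1\in(0,\alpha_0)$ such that
$$\varphi(\alpha,0,\bar x)>\frac1{1+\alpha},\qquad\alpha\in[\alpha_1,\alpha_0].$$

Fix such an $\alpha$ and put $t_0=1/(1+\alpha)$. If $\varphi(\alpha,1,\bar x)\ge t_0$, take $s=1$, for which $h(t)=\alpha t$ for all $t$. Otherwise the intermediate value theorem gives $s\in(0,1)$ with $\varphi(\alpha,s,\bar x)=t_0$. For this $s$ we have $h(t_0)=\alpha t_0$, because $\alpha t_0=1-t_0$.

In both cases $c=z+r_0Az$ satisfies $|c|\ge t_0$ and $N(c)=\alpha\zeta c$. Now (21) follows from (20). □

To use these examples in $H$, identify $\mathbb C$ with a two-dimensional subspace and put $T(z+w)=Tz+w$ for $w\in\mathbb C^\perp$. For $s>0$ the extension belongs to $\mathcal D(k,L)$, its fixed point set is $\mathbb C^\perp$, and $I-T$ is demiclosed at zero.

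**Theorem 3.4.** *Let $\dim H\ge2$, $k\le1$, $L>1$ and $\lambda>0$. The following are equivalent.*

(a) $\lambda<\Lambda(k,L)$.

(b) *There are a convex predictor $P$ and $\sigma>0$ such that, for all $T\in\mathcal D(k,L)$, $x\in H$ and $p\in F(T)$,*
$$\|T_\lambda P_Tx-p\|^2\le\|x-p\|^2-\sigma\|x-Tx\|^2.\tag{22}$$

(c) *There is a predictor $P$ such that $\|T_\lambda P_Tx-p\|\le\|x-p\|$ for all such $T$, $x$ and $p$.*

(d) *There is a predictor $P$ with the following property. For every $T\in\mathcal D(k,L)$ with $I-T$ demiclosed at zero, every contraction $g$, every admissible $\{\gamma_n\}$ and every $x_1$, the sequence (3) converges strongly to the solution of (9) with $\Gamma=F(T)$.*

*Moreover, suppose that $\lambda\ge\Lambda(k,L)$, and let $g\equiv0$. Then for every predictor there is $T\in\mathcal D(k,L)$, with $I-T$ demiclosed at zero, such that for each admissible $\{\gamma_n\}$ some sequence (3) satisfies $\liminf_n\operatorname{dist}(x_n,F(T))>0$.*

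*Proof.* **(a) implies (b).** We follow the alternatives in (5).

*Case 1: $b<2a+1$.* Then $\lambda<2\mu+1/(L-1)$. Choose $r\in(0,1/(L-1))$ with $\lambda<2\mu+r$. Take $P=E$ from Lemma 3.2(iii), with $\varepsilon$ so small that the coefficient of $\|Az\|^2$ is negative. Since $\|Ax\|\le(1+(1+L)r)\|AJ_rx\|$, we obtain (22).

*Case 2: $b\ge2a+1$ and $b(b-2a)<3$.* Take $r=r_0$. Then
$$(\lambda+r_0)(\lambda-r_0-2\mu)=\left(\frac L{L^2-1}\right)^2b(b-2a)>0.$$
Choose $\varepsilon$ small and $M$ large, so that
$$\big(b(b-2a)+\varepsilon L^2\big)\left(1+\frac1{M(L-1)^2}\right)\le3(1-\varepsilon).$$
By Lemma 3.2(ii) and (iii),
$$\|T_\lambda E_Tc-p\|^2\le\|c-p\|^2+3(1-\varepsilon)\Delta(c),\qquad c\in H.$$
Set $P_T=E_T\circ Q_T$ and take $c=Q_Tx$. Lemma 3.1 gives
$$\|T_\lambda P_Tx-p\|^2\le\|x-p\|^2-(1-\varepsilon)\Delta(x),$$
and (22) follows from (10).

**(b) implies (c) and (d).** Statement (c) is immediate. By (22), the mapping $W=T_\lambda P_T$ is quasi-nonexpansive with $F(W)=F(T)$, so this set is closed and convex. If (8) holds with $W_n=W$, then $Au_j\to0$ by (22). Hence $Wu_j-u_j\to0$ by (7), and demiclosedness places all weak cluster points of $\{u_j\}$ in $F(T)$. Lemma 2.3 gives (d).

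**If (a) fails, then (c) and (d) fail.** Let $P$ be any predictor. Both inequalities in (5) are now false. If $a\le1$, then $G(\alpha_0)^2=(1+b(b-2a))/4\ge1$. If $a>1$, then $\zeta=1$ and $G(\alpha_0)=(b-a)/(a+1)\ge1$. Thus $G(\alpha_0)>\bar x$, and Lemma 3.3 shows that $P$ does not satisfy (c).

It remains to prove the last assertion of the theorem, which also excludes (d). We work in $\mathbb C$. The mapping $T^{\alpha,1}$ is multiplication by
$$\tau=\frac{1-L\alpha\zeta}{1-\alpha\zeta/L}.$$
For this mapping, $T_\lambda P_T$ is multiplication by $\pi(\tau)$. Here $\pi$ is a polynomial that depends only on $P$ and $\lambda$, and $\pi(1)=1$. Since $\tau$ is an injective function of $\alpha$, we can choose $\alpha\in[\alpha_1,\alpha_0]$ with
$$G(\alpha)>\bar x\qquad\text{and}\qquad\pi(\tau)\ne0.$$

If $|\pi(\tau)|>1$, take $T=T^{\alpha,1}$. Then $|x_{n+1}|=(1-\gamma_n)|\pi(\tau)||x_n|$, so $|x_n|\to\infty$ whenever $x_1\ne0$.

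Suppose that $0<|\pi(\tau)|\le1$. Take $T=T^{\alpha,s}$ from Lemma 3.3(ii) and put $W=T_\lambda P_T$. Both $T$ and $W$ commute with rotations. Hence $|Wx|=w(|x|)$ for a continuous function $w:[0,\infty)\to[0,\infty)$ with $w(0)=0$. This function has three properties.

1. By (21), $w(\bar x)>\bar x$.
2. There is $\delta\in(0,\bar x)$ with $w(t)\le t$ on $[0,\delta]$. Indeed, $T=\tau I$ near $0$, and so $W=\pi(\tau)I$ near $0$.
3. The function $w$ is onto. Indeed, $|h(t)-\alpha t|\le1$, so $Tz-\tau z=(\tau/L-L)(N(c)-\alpha\zeta c)$ is bounded. By induction over the stages, $W-\pi(\tau)I$ has bounded range. Therefore $w(t)\to\infty$ as $t\to\infty$.

Let $\{\gamma_n\}$ be admissible and put $f_n=(1-\gamma_n)w$. For $g\equiv0$, the rule (3) gives $|x_{n+1}|=f_n(|x_n|)$. By property 1 there is $n_0$ such that $f_n(\bar x)\ge\bar x$ for $n\ge n_0$. By property 2, $f_n(\delta)\le\delta$. Hence
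$$f_n([\delta,\bar x])\supset[\delta,\bar x],\qquad n\ge n_0.$$
For each $m\ge n_0$, consider the values at time $n_0$ whose orbit stays in $[\delta,\bar x]$ up to time $m$. They form a compact set, which is nonempty by the last inclusion. These sets decrease with $m$, so they have a common point. By property 3, this point equals $|x_{n_0}|$ for a suitable $x_1$. The resulting sequence satisfies $|x_n|\ge\delta$ for all $n\ge n_0$. □

**Corollary 3.5.** *For $\lambda=1$, statements* (a)–(d) *hold if and only if $k(L-1)<1$ or $k(L^2-1)<4$. Thus they hold for every $L>1$ when $k\le0$. For $0<k\le1$ they hold exactly when*
$$L<\begin{cases}1+1/k,&0<k\le\frac12,\\[2pt] \sqrt{1+4/k},&\frac12\le k\le1.\end{cases}$$
*For quasi-pseudocontractive mappings the condition is $L<\sqrt5$.*

*Proof.* For $\lambda=1$ we have $b=L$ and $b(b-2a)=k(L^2-1)-1$. The first alternative in (5) becomes $k<1/(L-1)$. Finally, for $k>0$ we have $(1+1/k)^2\ge1+4/k$ exactly when $k\le1/2$. □

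**Theorem 3.6.** *Let $\dim H\ge2$, $k\le1$ and $L>1$, and let $R(k,L)$ be given by (4).*

(i) *For every $R'>R(k,L)$ there is a convex predictor $P$ such that*
$$\|P_Tx-TP_Tx\|\le R'\operatorname{dist}(x,F(T)),\qquad T\in\mathcal D(k,L),\ x\in H.$$

(ii) *For every predictor $P$ there are $x\in H$ and $T\in\mathcal D(k,L)$, with $I-T$ demiclosed at zero, such that*
$$\|P_Tx-TP_Tx\|>R(k,L)\operatorname{dist}(x,F(T)).$$

*Proof.* (i) By Lemma 3.2(i) and (iii), the predictor $E$ achieves the constant $(1+\varepsilon)/(r+\mu)$. As $\varepsilon\to0$ and $r\to1/(L-1)$, this tends to the second term in (4).

For $r=r_0$, Lemma 3.2(ii), (iii) and (12) show that $E_T\circ Q_T$ achieves the constant
$$\frac{L^2-1}{2L}\cdot\frac{1+\varepsilon}{\sqrt{1-\varepsilon}}\left(1+\frac1{M(L-1)^2}\right)^{1/2}.$$
As $\varepsilon\to0$ and $M\to\infty$, this tends to the first term.

(ii) Apply Lemma 3.3(ii) with $\alpha=\alpha_0$. Since $L(1+a)=(L+1)(1+\mu(L-1))$, the residual is at least
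$$\frac{L^2-1}{L(1+\max\{1,a\})}=R(k,L),$$
while $\operatorname{dist}(\bar x,F(T))=\bar x<1$. □

**Remark 3.7.** Lemma 3.3(ii) uses only two properties of a predictor. Each stage is a continuous function of the earlier stages and their images, and all stages equal $x$ when $Tx=x$. Hence Theorem 3.6(ii), and the failure of (c) for $\lambda\ge\Lambda(k,L)$, also hold for adaptive predictors with a fixed number of stages and these two properties. A discontinuous choice does remove the residual barrier. By Lemma 2.2, the smallest residual among $Kx,\dots,K^nx$ is at most $\operatorname{dist}(x,F(T))/\sqrt{\kappa n}$.

**Remark 3.8.** The divergence assertion of Theorem 3.4 concerns rules of the form (3) with a fixed predictor and a suitably chosen starting point. We do not claim it for predictors that change with $n$. Theorem 3.6 does cover changing coefficients, since the whole computation up to a given iterate is one predictor. The extremal mapping then depends on the index of that iterate. We have not tried to minimize the number of stages in the positive results.

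## 4. APPLICATIONS

**1. Countable families of demimetric mappings.**

Let $S_i:H\to H$ be $k_i$-demimetric, with $I-S_i$ demiclosed at zero. Let $g$ be a contraction and let $\{\gamma_n\}$ be admissible. Assume that $t_n,\beta_{n,i}\in(0,1)$ and
$$0<\nu\le\nu_n\le\inf_i(1-k_i),\qquad\sum_{i\ge0}\beta_{n,i}=1,\qquad\liminf_n\beta_{n,0}\beta_{n,i}(1-t_n)>0\quad(i\ge1).$$
The next statement says exactly how far the directed operator in (2) can be generalized by inserting a predictor before it.

**Corollary 4.1.** *Let $k\le1$ and $L>1$, and suppose that $k(L-1)<1$ or $k(L^2-1)<4$. Then there is a convex predictor $P$ with the following property. If $T\in\mathcal D(k,L)$, $I-T$ is demiclosed at zero and $\Gamma=F(T)\cap\bigcap_iF(S_i)\ne\emptyset$, then (2) with $U=T\circ P_T$ converges strongly to the solution of (9). For all other $k\le1$ and $L>1$, no predictor has this property even when every $S_i$ is the identity.*

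*Proof.* The negative part is Corollary 3.5. For the positive part, take $P$ from Theorem 3.4(b) with $\lambda=1$. Each $(1-\nu)I+\nu S_i$ is quasi-nonexpansive, so $\Gamma$ is closed and convex.

Put $w_{n,i}=(1-t_n)\nu_n\beta_{n,i}$ and
$$Z_nx=x-\sum_{i\ge1}w_{n,i}(x-S_ix),\qquad D_n(x)=\nu_n\sum_{i\ge1}w_{n,i}\|x-S_ix\|^2.$$
Then $z_n=Z_nx_n$. The series converge because $\|x-S_ix\|\le2\|x-p\|/\nu$ for $p\in\Gamma$. The Cauchy–Schwarz inequality gives $\|Z_nx-x\|^2\le(1-\beta_{n,0})D_n(x)$. Together with (1) and (22), this yields
$$\|UZ_nx-p\|^2\le\|x-p\|^2-\beta_{n,0}D_n(x)-\sigma\|AZ_nx\|^2.$$

Suppose that (8) holds with $W_n=UZ_n$. Then $D_{n_j}(u_j)\to0$ and $AZ_{n_j}u_j\to0$. It follows that $Z_{n_j}u_j-u_j\to0$, that $Au_j\to0$, and that $u_j-S_iu_j\to0$ for each $i$. By (7) and demiclosedness, Lemma 2.3 applies. □

Theorem 3.6 also shows that (2) has no uniform rate of asymptotic regularity on Lipschitzian directed operators. Take $S_i=I$ and $g\equiv x_1$. For any prescribed parameters, any $n$ and any $L>1$, there are a starting point and an $L$-Lipschitzian directed operator $U$, with $I-U$ demiclosed at zero, such that
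$$\|x_n-Ux_n\|>\left(1-\frac1L\right)\operatorname{dist}(x_1,F(U)).$$

**2. Equations under the Minty condition.**

Let $\ell>0$ and let $B:H\to H$ be $\ell$-Lipschitzian. Suppose that $p$ satisfies the Minty condition $\langle By,y-p\rangle\ge0$ for all $y\in H$. Taking $y=p-tBp$ with $t\downarrow0$ shows that $Bp=0$. A *fixed-step method* has the form
$$y_0=x,\qquad y_i=x-\sum_{j<i}h_{ij}By_j\qquad(1\le i\le m),$$
with prescribed real coefficients. The extragradient, optimistic and anchored methods with prescribed steps are of this form. For monotone $B$, such a method can guarantee $\|By_m\|=O(\ell\|x-p\|/m)$ [19]. Under the Minty condition alone, the trivial bound $\ell\|x-p\|$ can only be halved.

**Corollary 4.2.** *With the infimum taken over all fixed-step methods of all lengths, and the supremum over all $B$ and $p$ as above and all $x\ne p$,*
$$\inf\ \sup\ \frac{\|By_m\|}{\ell\,\|x-p\|}=\frac12.$$

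*Proof.* The mapping $T=I-B/\ell$ is $2$-Lipschitzian, and every predictor for $T$ is a fixed-step method for $B$. The proofs of Lemmas 2.2 and 3.1 use (1) only for the point $p$ under consideration, so (12) is available. Since $A=B/\ell$ is nonexpansive, we have $\|Ac\|^2\le(1+1/M)\Delta(c)$. Therefore
$$\|BQ_Tx\|^2\le\frac{1+1/M}{4(1-\varepsilon)}\,\ell^2\|x-p\|^2,$$
which proves the upper bound.

For the lower bound, fix a method, let $p=0$ and $\|x\|=1$, and put
$$B_sy=\ell\min\big\{\|y\|,\ s+\big|1-\|y\|\big|\big\}\frac y{\|y\|},\qquad B_s0=0,\qquad0\le s\le1.$$
These operators satisfy the Minty condition, and they are $\ell$-Lipschitzian by the computation in (19). The norm $\|y_m\|$ depends continuously on $s$ and equals $1$ at $s=0$. Hence either $\|y_m\|\ge1/2$ at $s=1$, where $B_1=\ell I$, or $\|y_m\|=1/2$ for some $s\in(0,1)$. In both cases $\|B_sy_m\|\ge\ell/2$. □
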